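# The Stability Threshold of Unified Diffusion Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unified diffusion planning denoises a whole imagined trajectory at once. It passes unfinished estimates between a diffusion policy and a diffusion dynamics model, and keeps later steps noisier than earlier ones. We ask how much noisier they must be. Suppose that the scores are exact, the dynamics are deterministic, the policy is stabilizing, and the noise level grows by a factor $r>1$ per step. For linear dynamics, the threshold is the **open-loop** spectral radius $\rho(A)$. Below it, imagined trajectories diverge at rate at least $\rho(A)/r$ for every policy in a broad class of multimodal energy-based policies. Above it, they are stable whenever the energy is a quadratic plus a Lipschitz function. The obstruction is a conservation law in which the policy does not appear. We also give bounds for nonlinear dynamics, and a change of variables that makes the planner stable under every schedule without retraining.

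## 1 Introduction

Diffusion models can represent both the policy and the dynamics of a control problem. Rolling them out one step at a time is slow, and it fixes each action before its consequences are imagined. Several methods therefore denoise many time steps together [2–5]. The unified diffusion planner of Zhao et al. [1] does so with two one-step models trained on clean conditioning inputs. During sampling, each model receives the other's current clean estimate.

These estimates keep changing after they have been used. To limit the accumulated error, [1] lets the noise level rise along the horizon, but does not say how fast it should rise. Its performance guarantee attributes planning error to the learned model, the truncated horizon and the critic. Whether the sampler itself is reliable when all networks are exact is left unexamined. Appendix A reviews related work.

Two answers seem plausible. A stabilizing policy might absorb the errors at any noise ratio $r$. Alternatively, a clean estimate at noise level $\sigma$ is within $O(\sigma^2)$ of its limit, which suggests the condition $r^2>\rho(A)$. Both answers are wrong: the condition is $r>\rho(A)$. To our knowledge, this is the first sharp stability criterion for parallel denoising of a closed loop.

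The paper makes three contributions. (1) We derive a conservation law for the planner and use it to prove instability for $1<r\le\rho(A)$ (Sec. 3.1). (2) We prove a matching upper bound, obtain the exact growth exponent, and give conditions for nonlinear dynamics (Sec. 3.2, 3.3). (3) We remove the threshold by anchoring the noisy action to the policy mean (Sec. 3.4). Sec. 4 solves a scalar example, including general schedules and guidance.

## 2 Preliminary

States lie in $\mathbb R^n$ and actions in $\mathbb R^d$. We write $|\cdot|$ for Euclidean and operator norms. Constants $C,c>0$ may change between lines, but never depend on the time step, the initial state or the sampled noise.

### 2.1 Dynamics and policy

The dynamics are $s_{t+1}=f(s_t,a_t)$ with $f$ continuous. They are deterministic, like the simulators used in [1]. The policy is $\pi(a|s)\propto e^{-V(s,a)}$. In [1], the energy is $V=-Q/\alpha$.

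### 2.2 Diffusion sampling

The exact denoiser $D(y,\sigma;s)$ is the posterior mean of $a\sim\pi(\cdot|s)$ given $a+\sigma Z=y$, where $Z\sim\mathcal N(0,I)$. The probability flow ODE [6, 7] samples an action by solving

$$\frac{dy}{d\sigma}=\frac{y-D(y,\sigma;s)}{\sigma},\qquad \lim_{\sigma\to\infty}\frac y\sigma=Z \tag{1}$$

down to $\sigma=0$. The DDPM parameterization in [1] takes this form after division by the signal scale. The *sequential sampler* completes Eq. 1 at $s_t$ before computing $s_{t+1}$.

### 2.3 Unified diffusion planner

A *schedule* assigns to each step an increasing bijection $u\mapsto\sigma_t(u)$ of $(0,\infty)$. The common clock $u$ runs from $\infty$ to $0$. The exact dynamics denoiser returns $f(s,a)$ at every noise level. Hence Algorithm 1 of [1], in continuous diffusion time and without guidance, is

$$\bar s_0=s_0,\quad \bar a_t=D(y_t,\sigma_t;\bar s_t),\quad \bar s_{t+1}=f(\bar s_t,\bar a_t),\quad \frac{dy_t}{d\sigma_t}=\frac{y_t-\bar a_t}{\sigma_t}. \tag{2}$$

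The initial conditions are $y_t/\sigma_t\to Z_t$, with independent standard Gaussians $Z_t$.

A *run* is any solution of Eq. 2, and its output $(s_t,a_t)$ is the limit of $(\bar s_t,\bar a_t)$ as $u\to0$. Our bounds hold for all runs, and expectations refer to any measurable choice. Later steps do not affect earlier ones, so we take the horizon to be infinite. The *geometric schedule of ratio* $r$ is $\sigma_t=r^tu$.

## 3 Method

We first find a quantity that feedback cannot influence. We then show that it determines the threshold, and finally change the variables so that feedback acts on it.

### 3.1 A conservation law and the instability it forces

**Assumption 3.1.** $V$ and $\nabla_aV$ are continuous. There are a continuous map $\mu$, a norm $\|\cdot\|$ on states, and constants $L\ge1$ and $0\le\gamma<1$ such that, for all $s,w$:

1. $|\mu(s)|\le L(1+|s|)$.
2. $|\nabla_aV(s,\mu(s)+w)|\le L(1+|w|)$ and $\langle\nabla_aV(s,\mu(s)+w),w\rangle\ge |w|^2/L-L$.
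3. $\|f(s,\mu(s)+w)\|\le\gamma\|s\|+L(1+|w|)$.

The policy thus has a nondegenerate density around a stabilizing feedback $\mu$. Its energy need not be convex, and its modes may change with the state.

Put $m_t=1+|s_t|+|a_t|$. We call a sampler *stable* if, for some $\theta\in(0,1)$, all runs satisfy

$$m_t\le C\Big(1+|s_0|+\sum_{j\le t}\theta^{t-j}|Z_j|\Big). \tag{3}$$

Stability gives $m_t=O(\sqrt{\log t})$ almost surely and $\mathbb E\max_{t\le T}m_t^2=O(\log T)$. The sequential sampler is stable under Assumption 3.1 (Appendix C.5).

From now on, $y_t(\sigma)$, $\bar s_t(\sigma)$ and $\bar a_t(\sigma)$ denote values at the moment when $\sigma_t=\sigma$.

**Lemma 3.2.** *Under Assumption 3.1, runs exist and converge for every schedule, and each run satisfies*

$$\int_0^\infty\frac{a_t-\bar a_t(\sigma)}{\sigma^2}\,d\sigma=Z_t. \tag{4}$$

*If $f(s,a)=As+Ba$ and the schedule is geometric, then $\ell_t=\int_0^\infty(s_t-\bar s_t(\sigma))\sigma^{-2}d\sigma$ obeys*

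$$r\,\ell_{t+1}=A\ell_t+BZ_t,\qquad \ell_0=0. \tag{5}$$

See Appendix C.1. The initial noise fixes the weighted revision of each action, however its conditioning state moves. The weighted revision of the state therefore follows the uncontrolled dynamics $A/r$.

Eq. 5 concerns intermediate estimates, which could in principle be large while the output stays small. The next theorem rules this out.

**Theorem 3.3.** *Let Assumption 3.1 hold with $f(s,a)=As+Ba$, and use the geometric schedule.*

*(a) If $1<r<\rho(A)$, then almost surely $\limsup_{t\to\infty}(r/\rho(A))^t\,m_t>0$.*

*(b) If $r=\rho(A)>1$, then $\mathbb E\max_{t\le T}m_t^2\ge cT$.*

See Appendix C.2. The proof uses the denoiser only through its continuity and the two inequalities in Eq. 11. It therefore also covers learned denoisers with these properties.

### 3.2 The sharp threshold

The converse holds for energies

$$V(s,a)=\tfrac12(a-Ks)^\top\Sigma^{-1}(a-Ks)+\phi(s,a),\qquad \Sigma\succ0,\quad\rho(A+BK)<1. \tag{6}$$

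Here and below, $\phi$ is continuous and $\nabla_a\phi$ is continuous and bounded. This bound may be arbitrarily large, so the policy can have many modes. For linear dynamics, Assumption 3.1 holds with $\mu(s)=Ks$.

**Theorem 3.4.** *Let $f(s,a)=As+Ba$, let $V$ satisfy Eq. 6, and use the geometric schedule with $r>1$. For every $\theta>\max\{\rho(A)/r,\rho(A+BK)\}$,*

$$|s_t|+|a_t|\le C\Big(\theta^t|s_0|+\sum_{j\le t}\theta^{t-j}(1+|Z_j|)\Big).$$

See Appendix C.3. The two theorems together answer our question.

**Corollary 3.5.** *In the setting of Theorem 3.4, the planner is stable if and only if $r>\rho(A)$. Almost surely,*

$$\limsup_{t\to\infty}m_t^{1/t}=\max\{1,\rho(A)/r\}.$$

The threshold does not depend on $K$, $\Sigma$ or $\phi$. On $W>1$ steps, a stable geometric schedule must hold noise levels that differ by a factor greater than $\rho(A)^{W-1}$.

### 3.3 Nonlinear dynamics

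**Theorem 3.6.** *Use the geometric schedule with $r>1$.*

*(a) Let $f(s,a)=f_0(s)+Ba$ and $V=|a-\mu(s)|^2/(2\eta^2)+\phi(s,a)$, with $\mu$ Lipschitz. Suppose that, in one norm, $f_0$ is $L_0$-Lipschitz and $f_0+B\mu$ is $\gamma$-Lipschitz with $\gamma<1$. Then the planner is stable if $r>L_0+2\gamma$.*

*(b) Let $f$ and $\mu$ be continuous, vanish at the origin, and have derivatives $(A,B)$ and $K$ there, with $\rho(A+BK)<1$. Let $\pi(\cdot|s)=\mathcal N(\mu(s),\eta^2I)$ and $s_0=0$. If $r\le\rho(A)$, then $\eta^{-2}\sup_t\mathbb E(|s_t|^2+|a_t|^2)\to\infty$ as $\eta\to0$.*

See Appendix C.4. The example in Sec. 4 shows that (a) is sharp when $\gamma=0$.

### 3.4 Anchored planner

At low noise, $\bar a_t$ is nearly equal to the stored variable $y_t$ and barely responds to $\bar s_t$. Feedback is switched off while the state is still being revised. We restore it by storing the noisy residual $\tilde y_t=y_t-\mu(\bar s_t)$, which adapts prestabilization from predictive control [9]:

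$$\bar a_t=D(\mu(\bar s_t)+\tilde y_t,\sigma_t;\bar s_t),\qquad \frac{d\tilde y_t}{d\sigma_t}=\frac{\tilde y_t+\mu(\bar s_t)-\bar a_t}{\sigma_t},\qquad \frac{\tilde y_t}{\sigma_t}\to Z_t. \tag{7}$$

**Theorem 3.7.** *Under Assumption 3.1, the anchored planner is stable for every schedule, with constants independent of the schedule. The bound in Eq. 3 also holds for its intermediate estimates. If the law of $a-\mu(s)$ does not depend on $s$, its output is that of the sequential sampler.*

See Appendix C.5, and Appendix B for pseudocode. The dynamics may be nonlinear. One may take $\mu(s)$ to be the policy mean $\lim_{\sigma\to\infty}D(0,\sigma;s)$, so the existing denoiser supplies the anchor.

## 4 Exact evaluation

We use closed-form calculations to answer three further questions. (1) Which distribution does the planner sample? (2) Can a non-geometric schedule do better? (3) Does the error reach the executed action?

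**Setup.** Fix $\rho>1$ and let

$$s_{t+1}=\rho s_t+a_t,\qquad \pi(\cdot|s)=\mathcal N(-\rho s,1),\qquad s_0=0. \tag{8}$$

The true states $s_1,s_2,\dots$ are independent standard Gaussians. Appendices C.6–C.8 contain the proofs for this section.

### 4.1 Output distribution

**Proposition 4.1.** *Take linear dynamics and Eq. 6 with $\phi=0$, $\Sigma=I$ and $s_0=0$. Write the sequential output as $a_t=\sum_kS_kZ_{t-k}$. For every ratio $r\ge1$, the planner outputs $a_t=\sum_kG_kZ_{t-k}$, where $G_0=I$ and the generating series satisfy*

$$G(x)\,G(x/r)=S(x).$$

*For Eq. 8 and $r>1$, this gives $s_{t+1}=\sum_{k\le t}h_kZ_{t-k}$ with*

$$h_k=\Big(\frac\rho r\Big)^k\prod_{i=1}^k\frac{1-r^{1-2i}}{1-r^{-2i}},\qquad 1-\frac1r\le\frac{h_k}{(\rho/r)^k}\le1. \tag{9}$$

*For $r=1$, $h_k=\binom{2k}{k}(\rho/4)^k$.*

Simultaneous denoising thus applies the square root of the correct filter. Table 1 evaluates the formulas.

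**Table 1:** Variance of the imagined state for $\rho=2$. The true value is 1.

| | $r=1$ | $r=1.5$ | $r=2$ | $r=4$ | Anchored |
|---|---|---|---|---|---|
| $s_5$ | 29.6 | 6.33 | 2.58 | 1.21 | 1 |
| $s_{10}$ | 12564 | 95.8 | 4.43 | 1.21 | 1 |

### 4.2 Other schedules and guidance

Geometric schedules are extremal in this example.

**Proposition 4.2.** *For Eq. 8, any schedule with $\sigma_{t+1}(u)\le r\sigma_t(u)$ for all $t,u$ gives each state at least the variance that the geometric schedule of ratio $r$ gives it. If $\sigma_{t+1}(u)\ge r\sigma_t(u)$ throughout, the comparison is reversed.*

In [1], only the first action is executed, and the rest of the trajectory influences it through guidance. Accordingly, let $g=-\frac12\sum_{t=1}^W\bar s_t^2$ and add $\kappa\,\partial g/\partial y_0$ to the score in the ODE for $y_0$. Reweighting the true rollout law by $e^{\kappa g}$ would give $\operatorname{Var}(a_0)=1/(1+\kappa)$. The effective guidance strength

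$$\Gamma_W=-\partial_\kappa\operatorname{Var}(a_0)\big|_{\kappa=0}$$

should therefore equal 1 at every horizon.

**Proposition 4.3.** *For Eq. 8 and the geometric schedule with $r>1$,*

$$\Gamma_W\asymp\sum_{t=0}^{W-1}(\rho^2/r^3)^t,$$

*with constants depending only on $r$. Thus $\Gamma_W$ is bounded if and only if $r>\rho^{2/3}$. The anchored planner has $\Gamma_W=1$.*

## 5 Conclusion

Exact models and a stabilizing policy do not make the unified diffusion planner stable. Its noise ratio must exceed the growth rate of the uncontrolled system. Anchoring removes this requirement.

The analysis assumes deterministic dynamics, unbounded actions and an exactly solved ODE. The threshold is exact for linear dynamics, while the nonlinear conditions do not match in general. Propositions 4.2 and 4.3 concern one scalar family. We ran no experiments and make no claim about the size of the effect in the benchmarks of [1]. Stochastic dynamics and coarse solvers are natural next cases.

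## A Related work

**Parallel denoising.** Diffusion Forcing [2] and Rolling Diffusion [3] assign more noise to later steps, and PolyGRAD [4] steers a trajectory diffusion with a policy score. Horizon Imagination [5] is closest in motivation. It observes that changing actions can destabilize parallel rollouts, and it limits changes of discrete actions by reusing randomness. Its guarantee concerns a single action, whereas ours concern growth along the horizon.

**Theory of coupled samplers.** Huang et al. [10] analyze sequential autoregressive diffusion. For partially denoised context, [11] studies a linear-Gaussian pair of chunks, and [12] bounds coupling errors under Lipschitz and bounded-mismatch hypotheses. Our theorems determine when errors stay bounded in a closed loop. Two ingredients have known precursors. Eq. 4 is the full-range form of the solution formula behind exponential integrators [8]. The matrix square root in Appendix C.3 extends the symmetric Gaussian calculation of [13].

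**Open-loop instability.** Open-loop stability underlies guarantees for action chunking [14], where actions are executed without feedback. Here the policy is queried at every step, and the sampler itself suppresses the feedback. Our threshold resembles the data-rate theorem [15], but it involves the largest unstable eigenvalue instead of their product.

## B Algorithmic pseudocode

**Algorithm 1: Anchored planner** (Euler discretization of Eq. 7)

**Input:** $s_0$, denoiser $D$, anchor $\mu$, and noise levels $\sigma_{k,t}$ decreasing in $k$.

1. Set $\bar s_0=s_0$ and $\tilde y_t=\sigma_{0,t}Z_t$ for $0\le t<W$.
2. For each row $k$, and for $t=0,\dots,W-1$:
   - $b\leftarrow\mu(\bar s_t)$ and $\bar a_t\leftarrow D(b+\tilde y_t,\sigma_{k,t};\bar s_t)$.
   - $\tilde y_t\leftarrow\bar a_t-b+(\sigma_{k+1,t}/\sigma_{k,t})(\tilde y_t+b-\bar a_t)$.
   - $\bar s_{t+1}\leftarrow f(\bar s_t,\bar a_t)$.
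3. Return the last estimates.

Setting $b=0$ gives the discretization of Eq. 2.

## C Theoretic proofs

### C.1 Proof of Lemma 3.2

**Lemma C.1.** *Under Assumption 3.1, $D$ is continuous and*

$$y-D=\sigma^2\,\mathbb E[\nabla_aV\mid y]. \tag{10}$$

*Moreover, with $z=y-\mu(s)$,*

$$|D-\mu(s)|\le C\Big(1+\frac{|z|}{1+\sigma^2}\Big),\qquad |D-y|\le C\sigma^2(1+|z|). \tag{11}$$

*Proof.* Integrating condition 2 along rays gives $V(s,\mu+w)-V(s,\mu)\ge c|w|^2-C$. This yields continuity by dominated convergence and justifies integration by parts against the posterior, which is proportional to $\exp(-V-|a-y|^2/2\sigma^2)$. With $w=a-\mu(s)$,

$$\mathbb E\Big[\nabla_aV+\frac{w-z}{\sigma^2}\,\Big|\,y\Big]=0,\qquad \mathbb E\Big[\Big\langle\nabla_aV+\frac{w-z}{\sigma^2},w\Big\rangle\,\Big|\,y\Big]=d.$$

The first identity is Eq. 10. For $\nu^2=\mathbb E[|w|^2\mid y]$, the second gives $(L^{-1}+\sigma^{-2})\nu^2\le d+L+|z|\nu/\sigma^2$. Hence

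$$\nu\le\sqrt{L(d+L)}+\frac{L|z|}{1+\sigma^2}.$$

Now use $|D-\mu|\le\nu$ and $|D-y|\le L\sigma^2(1+\nu)$. □

**Lemma C.2.** *Let $D$ be continuous and satisfy Eq. 11. Let $\bar s(\sigma)$ be bounded and continuous, and put $Y=1+\sup|\mu(\bar s)|$ and $\bar a=D(y,\sigma;\bar s(\sigma))$. Then $y'=(y-\bar a)/\sigma$ has a solution with $y/\sigma\to Z$ at infinity. Every such solution has a limit $a$ at zero, satisfies Eq. 4, and obeys $|y-a|+|\bar a-a|=O(\sigma^2)$ as $\sigma\to0$. Also,*

$$\sup|\bar a|\le C(Y+|Z|),\qquad |y(\sigma)|\le C\sigma(Y+|y(1)|)\quad(\sigma\ge1). \tag{12}$$

*Proof.* For $\sigma\ge1$, put $\tau=1/\sigma$ and $x=y/\sigma$. Then $dx/d\tau=\bar a$ and $|\bar a|\le C(Y+|x|)$. Carathéodory's theorem gives a solution on $[0,1]$ with $x=Z$ at $\tau=0$. Grönwall's inequality, started at either endpoint, bounds $|x|$ by both $C(Y+|Z|)$ and $C(Y+|y(1)|)$.

For $\sigma\le1$, we have $|y'|\le C\sigma(Y+|y|)$. The solution therefore extends to zero, is bounded by $C(Y+|Z|)$, and converges at rate $O(\sigma^2)$. Eq. 11 gives the claims about $\bar a$. Finally, integrate

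$$\frac d{d\sigma}\frac{y-a}{\sigma}=\frac{a-\bar a}{\sigma^2}.$$

The boundary values are $0$ and $Z$, which proves Eq. 4. □

Apply Lemma C.2 successively for $t=0,1,\dots$. Continuity of $f$ makes each $\bar s_{t+1}$ bounded, continuous and convergent. In the linear geometric case, $e_t=\bar s_t-s_t$ satisfies

$$e_0=0,\qquad e_{t+1}(r\sigma)=Ae_t(\sigma)+B(\bar a_t(\sigma)-a_t). \tag{13}$$

By induction, every term is bounded and $O(\sigma^2)$ at zero. Integrating against $\sigma^{-2}d\sigma$ gives Eq. 5. □

### C.2 Proof of Theorem 3.3

Write $\rho=\rho(A)$. We show that, for every $\beta\ge1$ with $\beta>\rho/r^2$,

$$|\ell_T|\le C\max_{t\le T}\beta^{T-t}m_t. \tag{14}$$

Fix $T$ and put $M=\max_{t\le T}\beta^{-t}m_t\ge1$. All time indices in the next two steps are at most $T$.

**Low noise.** Choose $\rho_1\in(\rho,\beta r^2)$ and a norm in which $A$ has norm at most $\rho_1$. Let $e_t^*(\sigma)$ be the supremum of that norm of $e_t$ over $(0,\sigma]$. Fix $R\ge1$.

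By Eq. 11, $|y_t'|\le C\sigma(m_t+|y_t-a_t|+|e_t|)$. Grönwall's inequality from zero, followed by Eq. 11 again, gives

$$|y_t-a_t|+|\bar a_t-a_t|\le C_R\,\sigma^2(m_t+e_t^*(\sigma))\qquad(\sigma\le R). \tag{15}$$

Eq. 13 then yields

$$e_{t+1}^*(r\sigma)\le\rho_1(1+C_R\sigma^2)e_t^*(\sigma)+C_R\sigma^2m_t.$$

Iterate down to $e_0^*=0$. Since $\prod_{i\ge1}(1+C_RR^2r^{-2i})<\infty$,

$$e_t^*(\sigma)\le C_R\sigma^2\sum_{k=1}^t\rho_1^{k-1}r^{-2k}m_{t-k}\le C_R\sigma^2M\beta^t\qquad(\sigma\le R). \tag{16}$$

Taking $R=1$ in Eqs. 15 and 16 also gives $|y_t(1)|\le CM\beta^t$.

**High noise.** Let $X_t=\sup_\sigma\|\bar s_t(\sigma)\|$. For $\sigma\ge1$, Eq. 12 gives $|y_t|\le C\sigma(M\beta^t+X_t)$. By Eq. 11,

$$|\bar a_t-\mu(\bar s_t)|\le C(M\beta^t+X_t/\sigma).$$

Condition 3 now implies

$$\|\bar s_{t+1}(r\sigma)\|\le(\gamma+C_1/\sigma)X_t+CM\beta^t,$$

where $C_1$ does not depend on $R$. Choose $R_0\ge1$ with $\gamma'=\gamma+C_1/R_0<1$. Use the last inequality for $\sigma\ge R_0$, and use Eq. 16 at step $t+1$ with $R=rR_0$ otherwise. This gives

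$$X_{t+1}\le\gamma'X_t+CM\beta^{t+1}.$$

Since $X_0\le CM$, we obtain $X_T\le CM\beta^T$. Together with Eq. 16, this shows $|e_T(\sigma)|\le CM\beta^T\min(\sigma^2,1)$. Integration proves Eq. 14.

**The unstable mode.** Take a complex vector $\omega\ne0$ with $\omega^*A=\lambda\omega^*$ and $|\lambda|=\rho>1$. Then $\omega^*B\ne0$. Otherwise, the map $s\mapsto As+B\mu(s)$ would multiply $\omega^*s$ by $\lambda$, although condition 3 makes all its orbits bounded. Eq. 5 gives

$$\omega^*\ell_T=\lambda^{-1}(\lambda/r)^T\sum_{j<T}(r/\lambda)^j\,\omega^*BZ_j.$$

For (a), the series converges almost surely. Its limit is almost surely nonzero, because the first term is nonatomic and independent of the others. Choose $\max(1,\rho/r^2)<\beta<\rho/r$. If $m_t=o((\rho/r)^t)$, Eq. 14 would give $\ell_T=o((\rho/r)^T)$, a contradiction.

For (b), $\mathbb E|\omega^*\ell_T|^2=T|\omega^*B|^2/\rho^2$. Apply Eq. 14 with $\beta=1$. □

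### C.3 Proof of Theorem 3.4

**Solution formula.** By Eq. 10, every run satisfies

$$y_t-\bar a_t=\sigma_t^2\big[\Sigma^{-1}(\bar a_t-K\bar s_t)+p_t\big],$$

where $p_t$ is continuous and $|p_t|\le\sup|\nabla_a\phi|$. Let $F=A+BK$. Subtract $F^ts_0$ from $\bar s_t$, and $KF^ts_0$ from $\bar a_t$ and $y_t$. This preserves the displayed relation, the dynamics, the ODE and its initial condition. The subtracted terms are $O(\theta^t|s_0|)$, so we may assume $s_0=0$.

Stack the variables over any finite horizon at a common clock value, and put $v=u^2$. Let $K$ and $\Sigma$ act blockwise. Let $\mathcal B$ have blocks $\mathcal B_{tj}=A^{t-1-j}B$ for $t>j$ and zero otherwise, so that $\bar s=\mathcal B\bar a$. Define

$$\Lambda=\operatorname{diag}(r^tI),\qquad \mathcal M=\Lambda^2\Sigma^{-1}(I-K\mathcal B),\qquad N(v)=(I+v\mathcal M)^{-1}.$$

The matrix $\mathcal M$ is block triangular with positive spectrum, so principal powers are defined. We have

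$$\bar a=N(y-v\Lambda^2p),\qquad \frac{dy}{dv}=\tfrac12N(\mathcal My+\Lambda^2p).$$

Hence $\frac d{dv}(N^{1/2}y)=\frac12N^{3/2}\Lambda^2p$. Since $y/\sqrt v\to\Lambda Z$,

$$a=\mathcal M^{-1/2}\Lambda Z-\tfrac12\int_0^\infty N(v)^{1/2}N(v)\Lambda^2p(v)\,dv. \tag{17}$$

The following scalar identities extend to these matrices by holomorphic functional calculus:

$$\mathcal M^{-1/2}=\frac1\pi\int_0^\infty\frac{N(x)}{\sqrt x}\,dx,\qquad N(v)^{1/2}=\frac1\pi\int_0^v\frac{N(x)}{\sqrt{x(v-x)}}\,dx. \tag{18}$$

**Resolvent bound.** Put $v_t=r^{2t}v$ and $\Theta_t=v_t(\Sigma+v_tI)^{-1}$. If $q=N(v)b$ and $\zeta=\mathcal Bq$, then

$$q_t=(I-\Theta_t)b_t+\Theta_tK\zeta_t,\qquad \zeta_{t+1}=(A+B\Theta_tK)\zeta_t+B(I-\Theta_t)b_t.$$

Choose $\theta_1$ with $\max\{\rho(A)/r,\rho(F)\}<\theta_1<\theta$. When $v_i\le1$, the transition matrix is $A+O(v_i)$, and we use a norm in which $A$ has norm at most $r\theta_1$. When $v_i>1$, it is $F+O(1/v_i)$, and we use a norm in which $F$ has norm at most $\theta_1$.

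The errors are summable uniformly in $v$, and the norm changes at most once. The product over $j<i<t$ is therefore bounded by $C\theta_1^{t-j}r^k$, where $k$ counts the indices in this range with $v_i\le1$. Note that $r^k\le\min\{r^{t-j},\max(1,v_j^{-1/2})\}$ and $|I-\Theta_j|\le C/(1+v_j)$.

For a block lower triangular matrix $X$, write $[X]_{tj}=|X_{tj}|+|(\mathcal BX)_{tj}|$. We have shown that

$$[N(v)]_{tj}\le C\theta_1^{t-j}\psi_{t-j}(r^{2j}v),\qquad \psi_k(x)=\min(r^k,x^{-1/2},x^{-1}).$$

The function $\psi_k$ is nonincreasing, and $\int_0^\infty\psi_k(x)x^{-1/2}dx=4+2k\log r$. Thus

$$\int_0^\infty\theta_1^{t-j}\psi_{t-j}(r^{2j}v)\,v^{-1/2}dv\le Cr^{-j}\theta^{t-j}. \tag{19}$$

**Combining the bounds.** Eqs. 18 and 19 give $[\mathcal M^{-1/2}\Lambda]_{tj}\le C\theta^{t-j}$.

Next insert the resolvent bound in the second integral of Eq. 18. By monotonicity, $[v/2,v]$ contributes no more than $[0,v/2]$, where $v-x\ge v/2$. Eq. 19 then gives $[N(v)^{1/2}]_{ti}\le Cv^{-1/2}r^{-i}\theta^{t-i}$. Using Eq. 19 once more,

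$$\int_0^\infty[N^{1/2}N\Lambda^2]_{tj}\,dv\le C\sum_{i=j}^t r^{-i}\theta^{t-i}\cdot r^{-j}\theta^{i-j}\cdot r^{2j}\le C\theta^{t-j}.$$

No constant depends on the horizon. Substituting into Eq. 17 and $s=\mathcal Ba$ proves the theorem. □

### C.4 Proof of Theorem 3.6

**(a)** Rescale actions and noise levels so that $\eta=1$. Parameterize step $t$ by $\xi=(1+\sigma^2)^{-1/2}\in(0,1)$, and put $b(\xi)=\mu(\bar s_t)$. Eq. 10 gives $\bar a_t=\xi^2y_t+(1-\xi^2)(b-p)$ with $|p|\le C$. The ODE becomes $d(\xi y_t)=(b-p)\,d\xi$. Therefore

$$\bar a_t=\xi Z_t+\mathcal P(b-p),\qquad (\mathcal Pb)(\xi)=(1-\xi^2)b(\xi)+\xi\int_0^\xi b. \tag{20}$$

Let $w=\bar a_t-b$ and $\tilde b=b-b(1)$. Since $\mathcal P$ fixes constants and $|\mathcal Pp(\xi)-\mathcal Pp(1)|\le4(1-\xi)\sup|p|$,

$$w(\xi)-w(1)=-\mathcal Q\tilde b+O\big((1-\xi)(1+|Z_t|)\big),\qquad \mathcal Q\tilde b=\xi^2\tilde b+(1-\xi)\int_0^\xi\tilde b+\int_\xi^1\tilde b.$$

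The measure $\sigma^{-2}d\sigma$ becomes $d\tau=(1-\xi^2)^{-3/2}d\xi$. Direct integration gives

$$\int_0^xd\tau=\frac x{\sqrt{1-x^2}},\qquad\int_x^1(1-\xi)\,d\tau=\frac{1-x}{\sqrt{1-x^2}}.$$

Since $x^2(1-x^2)^{-3/2}+(1-x^2)^{-1/2}=(1-x^2)^{-3/2}$, Fubini's theorem yields $\int\mathcal Qq\,d\tau=\int q\,d\tau$ for scalar $q\ge0$. As $\mathcal Q$ is positive, it is a contraction in $L^1(d\tau)$ for any norm on the values.

Put $F=f_0+B\mu$, $e_t=\bar s_t-s_t$ and $E_t=\int_0^\infty\|e_t\|\sigma^{-2}d\sigma$. We have

$$e_{t+1}(r\sigma)=F(\bar s_t)-F(s_t)+B(w-w(1)),\qquad \|B\tilde b\|\le(L_0+\gamma)\|e_t\|.$$

Integration gives

$$rE_{t+1}\le(L_0+2\gamma)E_t+C(1+|Z_t|),\qquad E_0=0.$$

Also, $w(1)=Z_t+\int_0^1(\tilde b-p)\,d\xi$ and $d\xi\le d\tau$. Since $\mu$ is Lipschitz, $|w(1)|\le C(1+|Z_t|+E_t)$, and so

$$\|s_{t+1}\|\le\gamma\|s_t\|+C(1+|Z_t|+E_t).$$

Both recursions contract. Together with $a_t=\mu(s_t)+w(1)$, they imply Eq. 3.

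**(b)** Divide states, actions and noise levels by $\eta$. The ratio $r$ is unchanged, and the policy has unit covariance. The rescaled maps $f(\eta\,\cdot)/\eta$ and $\mu(\eta\,\cdot)/\eta$ converge to their linearizations uniformly on bounded sets.

Each step is given by Eq. 20 with $p=0$, and $\mathcal P$ does not increase the supremum norm. By induction on $t$, the rescaled output converges, for every $Z$, to the output of the linearized planner.

That output is centered Gaussian. If its variances were bounded, it would satisfy $m_t=O(\sqrt{\log t})$ almost surely and $\mathbb E\max_{t\le T}m_t^2=O(\log T)$, contradicting Theorem 3.3. Apply Fatou's lemma at each fixed $t$ and take the supremum over $t$. □

### C.5 Proof of Theorem 3.7

The residual denoiser $\tilde D(y,\sigma;s)=D(\mu(s)+y,\sigma;s)-\mu(s)$ satisfies Eq. 11 with $\mu$ replaced by zero. Lemma C.2 applies with $Y=1$, whatever the path $\bar s_t$. At every clock value,

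$$|\bar a_t-\mu(\bar s_t)|\le C(1+|Z_t|),\qquad\text{so}\qquad\|\bar s_{t+1}\|\le\gamma\|\bar s_t\|+C(1+|Z_t|).$$

This proves the bounds. The same argument with a constant conditioning state proves that the sequential sampler is stable.

If the residual law does not depend on $s$, neither does $\tilde D$. Then $\tilde y_t+\mu(s_t)$ solves Eq. 1 at the final state $s_t$, which proves exactness.

Finally, letting $\sigma\to\infty$ in Eq. 11 shows that the policy mean is within a constant of $\mu$. It is continuous by dominated convergence, so it also satisfies Assumption 3.1, with a larger $L$. □

### C.6 Proof of Proposition 4.1

The derivation of Eq. 17 also holds for $r=1$. It gives $a=GZ$ with $G=\mathcal M^{-1/2}\Lambda$, which is block lower triangular with identity diagonal. The sequential map is $S=(I-K\mathcal B)^{-1}$, and

$$G\Lambda^{-1}G\Lambda=\mathcal M^{-1}\Lambda^2=S.$$

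For $t>j$, this reads

$$(1+r^{j-t})G_{tj}=S_{t-j}-\sum_{j<i<t}r^{j-i}G_{ti}G_{ij}.$$

By induction, $G_{tj}$ depends only on $t-j$, and the series identity follows.

For Eq. 8, $S(x)=1-\rho x$ and $H(x)=\sum_kh_kx^k=G(x)/S(x)$. Dividing the series identities at $x$ and $x/r$ gives

$$(1-\rho x/r)H(x)=(1-\rho x/r^2)H(x/r^2).$$

Comparing coefficients, as in the usual proof of the $q$-binomial theorem, yields the product in Eq. 9. Each factor is at most 1. Pairing each numerator after the first with the preceding denominator shows that the product is at least $1-1/r$. For $r=1$, $H(x)=(1-\rho x)^{-1/2}$. □

### C.7 Proof of Proposition 4.2

Put $\xi_t=(1+\sigma_t^2)^{-1/2}$, and let $w_t$ be the coefficient of $Z_0$ in $\bar s_{t+1}$. Eq. 20 holds for any schedule, here with $p=0$ and $b=-\rho\bar s_t$. Integration by parts gives

$$w_0=\xi_0,\qquad w_t=\rho\,\xi_t\int\xi_t\,dw_{t-1}, \tag{21}$$

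where the integral extends from the start of the run to the current moment. By induction, each $w_t$ is continuous and increases from zero.

For a nonnegative, nondecreasing, continuous $\Phi$ on $[0,1]$, set $\mathcal A\Phi(x)=x^2\Phi(x)+x\int_x^1\Phi$. This function has the same three properties, since

$$d(\mathcal A\Phi)=x^2d\Phi+\Big(x\Phi+\int_x^1\Phi\Big)dx.$$

Over the whole run, Eq. 21 and Fubini's theorem give

$$\int\Phi(\xi_t)\,dw_t=\rho\int\mathcal A\Phi(\xi_t)\,dw_{t-1}.$$

The condition $\sigma_t\le r\sigma_{t-1}$ means $\xi_t\ge\chi(\xi_{t-1})$, where $\chi(x)=x/\sqrt{x^2+r^2(1-x^2)}$ is increasing. The right side is therefore at least $\rho\int(\mathcal A\Phi\circ\chi)(\xi_{t-1})\,dw_{t-1}$.

Start with $\Phi=1$ and iterate down to $dw_0=d\xi_0$. The resulting lower bound on the final value of $w_t$ does not depend on the schedule, and the geometric schedule attains it. The coefficient of each $Z_j$ is treated by shifting indices. Summing the squares of these nonnegative coefficients proves the claim. Under the opposite condition, all inequalities reverse. □

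### C.8 Proof of Proposition 4.3

For Eq. 8, $\bar s_{t+1}=\xi_t^2(y_t+\rho\bar s_t)$. Hence

$$J_t:=\partial\bar s_{t+1}/\partial y_0=\rho^t\prod_{i\le t}\xi_i^2.$$

With $v=u^2$, the guided equation is $\frac d{dv}(\xi_0y_0)=\frac\kappa2\xi_0\sum_{t<W}J_t\bar s_{t+1}$.

The guided system is linear. Its coefficients are bounded in the variables $(v,y)$ for $u\le1$ and $(1/u,y/u)$ for $u\ge1$, so its solution is smooth in $\kappa$. Differentiating at $\kappa=0$, where $a_0=Z_0$, gives

$$\Gamma_W=\sum_{t<W}\int_0^\infty\xi_0J_tw_t\,dv.$$

**Upper bound.** Eq. 9 gives $w_t\le h_t\le(\rho/r)^t$. The term $t=0$ equals 1. For $t\ge1$,

$$\int_0^\infty\xi_0J_t\,dv\le\rho^t\int_0^\infty\xi_{t-1}^4\,dv=r^2(\rho/r^2)^t.$$

**Lower bound.** Put $\varepsilon=1-1/r$. Eq. 21 and $1-\xi_t\le r^{2t}v/2$ imply

$$h_t-w_t\le\tfrac12r^{2t}v\,h_t+\rho(h_{t-1}-w_{t-1}),\qquad h_0-w_0\le v/2.$$

Iteration gives $h_t-w_t\le v(\rho r)^t/(2\varepsilon)$. For $v\le\varepsilon^2r^{-2t}$, Eq. 9 therefore yields $w_t\ge\frac\varepsilon2(\rho/r)^t$.

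On the same interval, $\sum_{i\le t}r^{2i}v\le1$, so $\xi_0J_t\ge e^{-3/2}\rho^t$. Term $t$ is thus at least $c\,\varepsilon^3(\rho^2/r^3)^t$.

For the anchored planner, $\bar s_{t+1}=\xi_t^2\tilde y_t$. Only the term $t=0$ remains, and $\Gamma_W=1$. □
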